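# Global Federated Optimization under Any Growth Condition: Communication Complexity up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many bits $M$ clients with unlimited computation must exchange to find an $\varepsilon$-global minimizer of their average loss. The losses are bounded and Lipschitz on a compact subset of $\mathbb{R}^d$ and may be nonconvex. Their pairwise differences lie in a known symmetric convex class, such as the one given by second-order data heterogeneity. Their average satisfies a growth condition: its suboptimality dominates some member of a known family of Lipschitz functions.

For every such pair of assumptions, one combinatorial quantity governs the answer. We call it the decoy number $N$. Every randomized protocol needs $\Omega(N/M)-M$ bits. A protocol with learned nonlinear control variates uses $(N'+1)\,\mathrm{poly}(M,d,1/\theta,\log(1/\varepsilon))$ bits, where $N'$ is the decoy number after the heterogeneity class is inflated by $1+\theta$, for any $\theta\in(0,1]$. As applications, we obtain exact accuracy exponents in fixed dimension under second-order heterogeneity and Hölder growth. We also show that under first-order heterogeneity the high-accuracy complexity on a cube is governed by the optimal sphere-packing density.

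## 1 INTRODUCTION

In federated learning, $M\ge2$ clients and a server cooperate to solve
$$\min_{\mathbf w\in\mathcal W} f(\mathbf w),\qquad f\stackrel{\text{def}}{=}\frac1M\sum_{m=1}^M f_m,$$
where only client $m$ knows $f_m$. Similarity between clients can make this problem cheap in communication even when $f$ is complicated.

The SABER method of Mishchenko et al. (2024) illustrates this. If each $f_m-f$ has a $\delta$-Lipschitz gradient, SABER finds an $\varepsilon$-stationary point after $O(M+\sqrt M\delta(f(\mathbf w_0)-f_*)/\varepsilon^2)$ client contacts, where $f_*$ is the optimal value. The smoothness of $f$ plays no role. Each step asks a client to minimize its own nonconvex loss, corrected by a linear control variate and a proximal term.

SABER's clients can solve nonconvex problems globally, yet its guarantee is only stationarity. This raises a basic question: if a single machine could find the best model, how much communication does it take to find an equally good one when the data are split?

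The answer depends on how the clients differ and on the shape of $f$. We determine it, up to polynomial factors and a factor $1+\theta$ in the heterogeneity, for every symmetric convex heterogeneity model and every growth condition in the sense of Section 2. Our contributions are as follows.

- **A complexity measure.** The decoy number counts points that could each be the minimizer and at which heterogeneity can independently hide the loss gap (Definition 1).
- **An algorithm.** Its communication is linear in the decoy number up to polynomial factors, and its number of rounds does not depend on that number (Theorem 1). Clients send only models, loss values and sampling weights.
- **A lower bound.** It applies to all randomized protocols, with arbitrary messages and stateful clients (Theorem 2).
- **Applications.** We evaluate the bounds for losses with many basins, for Hölder growth, and for first-order heterogeneity. We also give a version that needs no growth condition as input (Corollaries 1–4).

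The factor $1+\theta$ is the delicate part. Doubling the heterogeneity can multiply the complexity by $2^{\Theta(d)}$, so an argument that loses a constant there can leave an exponential gap.

### 1.1 RELATED WORK

**Similarity.** Linear corrections of local losses appear in DANE (Shamir et al., 2014), SCAFFOLD (Karimireddy et al., 2020), SABER, and the method of Jiang et al. (2025). Lower bounds for restricted algorithms or oracle models are given by Arjevani & Shamir (2015), Patel et al. (2022) and Peng et al. (2026). These works concern stationarity, convexity or the Polyak–Łojasiewicz condition.

**Communication complexity.** Tsitsiklis & Luo (1987) initiated the study of the bit complexity of convex optimization. For nonconvex Lipschitz losses, Alistarh & Korhonen (2021) obtain an exponential lower bound by embedding set disjointness in a packing. Our reduction follows that pattern while respecting arbitrary heterogeneity and growth models. The closest characterization we know is that of Kane et al. (2019), who analyze two-party classification through VC-type dimensions, boosting and disjointness.

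**Global optimization.** Munos (2011) bounds centralized query complexity by packings of near-optimal sets, and the exponent in Corollary 2 has that form. Gruntkowska et al. (2025) study global convergence with exact nonconvex subproblem solvers on one machine.

**Techniques.** The two parts of Definition 1 adapt the star number (Hanneke & Yang, 2015) and fat-shattering (Kearns & Schapire, 1994). We count shattered configurations as Alon et al. (1997) do, and predict by halving this count as Alon et al. (2021) do. Weight doubling is due to Clarkson (1995), and our leave-one-out step resembles that of Kane et al. (2017). The new difficulty is that the margin needed at a point is its loss gap, which no party knows.

## 2 HETEROGENEITY AND GROWTH

Let $\mathcal W$ be a nonempty compact subset of the Euclidean unit ball of $\mathbb R^d$. Call a function on $\mathcal W$ *$B$-regular* if it is $B$-Lipschitz and bounded by $B$ in absolute value. We fix $0<\varepsilon\le B$ and assume that every $f_m$ is $4B$-regular.

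**Assumption 1 (heterogeneity).** We have $f_m-f_{m'}\in\mathcal H$ for all $m,m'$, where $\mathcal H=-\mathcal H$ is a known nonempty convex set of $B$-regular functions.

Second-order heterogeneity corresponds to $\mathcal H_\delta$, the $B$-regular restrictions of functions on $\mathbb R^d$ with $\delta$-Lipschitz gradient. First-order heterogeneity corresponds to $\zeta$-Lipschitz functions.

Put $\rho\stackrel{\text{def}}{=}M/(M-1)$. SABER constrains $f_m-f$ rather than pairwise differences. Its condition with constant $\delta$ follows from the pairwise one with $\rho\delta$ and implies the pairwise one with $2\delta$. The two forms are equivalent when $M=2$.

**Assumption 2 (growth).** We have $f-f_*\ge\gamma$ on $\mathcal W$ for some unknown $\gamma\in\Gamma$, where $\Gamma$ is a known set of nonnegative $B$-regular functions.

The choice $\Gamma=\{0\}$ assumes nothing. The functions $\mu\,\mathrm{dist}(\cdot,Z)^p$, with $Z$ ranging over a family of sets, say that good models lie near one of those sets. In all cases $f$ may have arbitrarily many spurious local minima.

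Protocols exchange bits between the server and the clients. They may use shared and private randomness and unlimited computation. Let $C_\varepsilon(\Gamma,\mathcal H)$ be the least worst-case number of bits with which the server outputs $\hat{\mathbf w}\in\mathcal W$ satisfying $f(\hat{\mathbf w})\le f_*+\varepsilon$, with probability at least $2/3$ on every instance.

**Definition 1.** The *decoy number* $N_\varepsilon(\Gamma,\mathcal H)$ is the largest $n$ for which there are points $\mathbf w_1,\dots,\mathbf w_n\in\mathcal W$ and gaps $g_1,\dots,g_n>\varepsilon$ such that:

- **(D1)** For every $i$, some $\gamma\in\Gamma$ has $\gamma(\mathbf w_i)=0$ and $\gamma(\mathbf w_j)\le g_j$ for all $j$.
- **(D2)** For every $\sigma\in\{\pm1\}^n$, some $h\in\mathcal H$ has $h(\mathbf w_j)=\sigma_j\rho g_j$ for all $j$.

By (D1), seeing these gaps at the other points does not exclude $\mathbf w_i$ as the minimizer. By (D2), any of the points can look optimal to a single client. The number is finite because (D2) forces the points to be separated.

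## 3 ALGORITHM

If functions $c_1,\dots,c_M$ sum to zero, then at a minimizer at least one corrected loss $f_m-c_m$ is at most $f_*$. We learn control variates $c_m$ for which few other points have such a low corrected loss.

Fix $\theta\in(0,1]$ and let $N\stackrel{\text{def}}{=}N_\varepsilon(\Gamma,(1+\theta)\mathcal H)$. The protocol consists of *trials*, each with an accuracy $\alpha\in[\varepsilon,8B]$ and a guessed level $\lambda$. Set
$$\tau\stackrel{\text{def}}{=}\frac{\theta\alpha}{16},\qquad r\stackrel{\text{def}}{=}\frac{\tau}{4B}.$$
The level is *correct* if $\lambda\le f_*<\lambda+\tau$.

Fix an $r$-net $X\subseteq\mathcal W$ with $|X|\le(1+2/r)^d$. Let $\hat f_m$ be $f_m$ rounded up to $\tau\mathbb Z$, and let $\hat f$ be the average of the $\hat f_m$. Let $g(\mathbf x)$ be $\hat f(\mathbf x)-\lambda$ rounded up to $\tau\mathbb Z$.

A point $\mathbf x\in X$ *survives* a set $Y\subseteq X$ if some $\gamma\in\Gamma$ has a zero within distance $r$ of $\mathbf x$ and satisfies $\gamma\le g$ on $Y$. A point that survives $Y$ survives every subset of $Y$.

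### 3.1 LEARNING A DIFFERENCE OF LOSSES

A *record* is a triple $e=(\mathbf x,u,t)$ with $\mathbf x\in X$, $u,t\in\tau\mathbb Z$, $|u|\le10B$ and $\alpha<t\le10B$. It stores a difference $u$ between two clients and a gap $t$. Its *interval* is
$$I(e)\stackrel{\text{def}}{=}[\,u-\rho(t-4\tau),\ u+\rho(t-4\tau)\,].$$
There are at most $Q\stackrel{\text{def}}{=}|X|(1+20B/\tau)^2$ records. A set $E$ of records is *admissible* if its points are distinct and:

- **(A1)** For each point $\mathbf x$ of $E$, some $\gamma\in\Gamma$ has a zero within distance $r$ of $\mathbf x$ and satisfies $\gamma(\mathbf x')\le t'$ for every other record $(\mathbf x',u',t')\in E$.
- **(A2)** Some $h\in\mathcal H$ satisfies $|h(\mathbf x)-u|\le\tau$ for all $(\mathbf x,u,t)\in E$.

Subsets of admissible sets are admissible.

A *conflict* is a pair of records at the same point with disjoint intervals. A collection of conflicts at distinct points is *shattered given $T$* if every choice of one record from each conflict, together with $T$, is admissible. Let $\mathrm{sh}(T)$ count these collections. The empty collection is counted whenever $T$ is admissible.

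A record $e$ is *heavy for $T$* if $\mathrm{sh}(T\cup\{e\})>\mathrm{sh}(T)/2$. Let $P_T(\mathbf x)$ be the largest left endpoint among the intervals of heavy records at $\mathbf x$, or zero if there are none.

The procedure $\mathrm{Fit}(E)$ starts from $T=\emptyset$. While some $e=(\mathbf x,u,t)\in E$ has $P_T(\mathbf x)\notin I(e)$, it adds $e$ to $T$. It then returns $T$.

### 3.2 ONE TRIAL

Set
$$\ell\stackrel{\text{def}}{=}\lfloor2N\log_2Q\rfloor,\qquad \mathcal N\stackrel{\text{def}}{=}(Q+1)^{M^2\ell},\qquad b\stackrel{\text{def}}{=}\lceil8M^2\ln(2\mathcal N)\rceil.$$

**Algorithm 1.** Client $m$ starts with weights $\pi_m(\mathbf x)=1$ on $X$. Repeat the following $K$ times.

1. Clients report their total weights. Draw $b$ independent pairs $(m_i,\mathbf y_i)$ with probability proportional to $\pi_m(\mathbf x)$. The server draws $m_i$, and that client draws $\mathbf y_i$.
2. The server broadcasts the points and collects all values $\hat f_m(\mathbf y_i)$. If some $g(\mathbf y_i)\le\alpha$, the trial *succeeds* and returns $\mathbf y_i$.
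3. Call $i$ *good* if $\mathbf y_i$ survives $\{\mathbf y_j:j\ne i\}$. For $m<m'$, the server computes
$$T_{mm'}=\mathrm{Fit}\big(\{(\mathbf y_i,\ \hat f_m(\mathbf y_i)-\hat f_{m'}(\mathbf y_i),\ g(\mathbf y_i)):i\text{ good}\}\big).$$
It broadcasts these sets and all gaps $g(\mathbf y_i)$.
4. Client $m$ forms the control variate
$$c_m=\frac1M\Big(\sum_{m'>m}P_{T_{mm'}}-\sum_{m'<m}P_{T_{m'm}}\Big)$$
and *flags* each $\mathbf x\in X$ with $\hat f_m(\mathbf x)-c_m(\mathbf x)\le\lambda+3\tau$.
5. Client $m$ sets $\pi_m(\mathbf x)=0$ if $\mathbf x$ does not survive $\{\mathbf y_1,\dots,\mathbf y_b\}$. Otherwise it doubles $\pi_m(\mathbf x)$ if it flagged $\mathbf x$.

The trial is abandoned if all weights vanish or an observed gap exceeds $10B$.

## 4 ANALYSIS

All proofs are in Appendix A. The first lemma connects the learner to Definition 1, even though the two records in a conflict may have different gaps.

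**Lemma 1.** Every collection of conflicts shattered given $\emptyset$ has at most $N$ members.

It follows that the control variates have short descriptions.

**Lemma 2.** If $E$ is admissible, then $\mathrm{Fit}(E)$ returns a set $T$ with $|T|\le\ell$ and $P_T(\mathbf x)\in I(e)$ for every $e=(\mathbf x,u,t)\in E$.

Short descriptions generalize beyond the sample, which lets us use the total weight as a Lyapunov function.

**Lemma 3.** Under Assumptions 1 and 2, a trial with a correct level fails with probability at most $M|X|e^{-K/(3M)}$.

For the main results, write
$$\Lambda\stackrel{\text{def}}{=}\log_2\frac{MB}{\theta\varepsilon},\qquad \Pi\stackrel{\text{def}}{=}\frac{M^6d^4\Lambda^5}{\theta}.$$

**Theorem 1.** For all $\Gamma,\mathcal H$ as in Section 2 and every $\theta\in(0,1]$,
$$C_\varepsilon(\Gamma,\mathcal H)=O\Big(\Pi\cdot\big(N_\varepsilon(\Gamma,(1+\theta)\mathcal H)+1\big)\Big).$$
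This bound is attained in $O(Md\Lambda^2)$ rounds.

**Theorem 2.** For all $\Gamma,\mathcal H$ as in Section 2,
$$C_\varepsilon(\Gamma,\mathcal H)+M=\Omega\big(N_\varepsilon(\Gamma,\mathcal H)/M\big).$$

The constants in both theorems are absolute.

### 4.1 SECOND-ORDER HETEROGENEITY

For smooth differences, condition (D2) lies between a packing condition and a covering condition.

**Lemma 4.**

(i) Suppose every $h\in\mathcal H$ is the sum of a member of a fixed $q$-dimensional function space and a function on $\mathbb R^d$ with $\delta$-Lipschitz gradient. Suppose (D2) holds, and there are $J$ centers such that each $\mathbf w_j$ satisfies $\frac\delta2\|\mathbf w_j-\mathbf z\|^2<\rho g_j$ for some center $\mathbf z$. Then $n\le J(d+1)+q$.

(ii) Suppose $\rho g_j\le\delta\le B$ for all $j$, and the open balls of radii $2\sqrt{\rho g_j/\delta}$ around the $\mathbf w_j$ are disjoint. Then (D2) holds for $\mathcal H_\delta$.

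In the next two corollaries, $\mathcal W$ is the unit ball, $\mu,\delta>0$, and $B\ge\delta$ is large enough that the members of $\Gamma$ are $B$-regular.

**Corollary 1 (many basins).** Let $\Gamma$ consist of the functions $\frac\mu2\mathrm{dist}(\cdot,Z)^2$ with $Z\subset\mathcal W$ and $1\le|Z|\le J$. If $\mathcal H$ is as in Lemma 4(i) and $(1+\theta)\delta<\rho\mu$, then
$$C_\varepsilon(\Gamma,\mathcal H)=O\big(\Pi\cdot(Jd+q)\big).$$
For all sufficiently small $\varepsilon$, we also have $C_\varepsilon(\Gamma,\mathcal H_\delta)+M=\Omega(J/M)$.

The cost is thus linear in the number of basins, whose locations and depths are unknown. Heterogeneity within a known finite-dimensional space, such as the quadratics, need not be small compared with $\mu$.

**Corollary 2 (Hölder growth).** Let $p\ge2$. Let $\Gamma$ consist of the functions $\mu\,\mathrm{dist}(\cdot,Z)^p$, where $Z$ ranges over the $s$-dimensional affine subspaces meeting $\mathcal W$. Suppose
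$$\kappa\stackrel{\text{def}}{=}\frac d2-\frac{d-s}{p}>0.$$
As $\varepsilon\to0$ with all other parameters fixed, $C_\varepsilon(\Gamma,\mathcal H_\delta)$ is $\Omega(\varepsilon^{-\kappa})$ and $O(\varepsilon^{-\kappa}\log^5(1/\varepsilon))$.

### 4.2 FURTHER CONSEQUENCES

Let $\Delta_d$ be the optimal sphere-packing density in $\mathbb R^d$, and let $v_d$ be the volume of the unit ball.

**Corollary 3 (first-order heterogeneity).** Let $\mathcal W$ be a cube of side $a$ and let $\Gamma=\{0\}$. Let $\mathcal H$ be the $\zeta$-Lipschitz functions bounded by $B\ge4\zeta$. If $r_0\stackrel{\text{def}}{=}\rho\varepsilon/\zeta\le a/d$, then $C_\varepsilon(\Gamma,\mathcal H)+M$ equals
$$\Delta_d\,\frac{a^d}{v_dr_0^d}$$
up to factors polynomial in $M$, $d$ and $\log(2B/\varepsilon)$.

The natural protocol tabulates each $f_m-f$ on an $r_0$-net, which determines it to accuracy $\varepsilon$. Such a net has at least $a^d/(v_dr_0^d)$ points. Since $\Delta_d\le2^{-(0.599+o(1))d}$ (Kabatiansky & Levenshtein, 1978), that protocol is exponentially suboptimal whenever $M$ and $\log(B/\varepsilon)$ are polynomial in $d$.

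Finally, the growth condition need not be known. Let $D(f)$ be the largest $n$ for which (D2) holds for $(1+\theta)\mathcal H$ with some points and gaps satisfying $g_j>\varepsilon$ and $g_j\ge f(\mathbf w_j)-f_*$.

**Corollary 4 (unknown landscape).** One protocol, independent of $\Gamma$, outputs a sequence of models with the following guarantee. For all $4B$-regular losses satisfying Assumption 1, with probability at least $2/3$, one of the models output within the first $O(\Pi\cdot(D(f)+1))$ bits is an $\varepsilon$-minimizer.

## 5 CONCLUSION

For symmetric convex heterogeneity models and arbitrary growth conditions, finding the communication cost of global optimization reduces to counting decoys. Control variates attain this cost, up to the stated slack, once they may be nonlinear.

The results have three limitations:

- They concern communication only. The algorithm is computationally inefficient, and we have not optimized $\Pi$.
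- Conditions such as convexity or the Polyak–Łojasiewicz inequality contain more information than a lower bound on $f-f_*$. Theorem 1 applies to any growth they imply, but Theorem 2 need not hold within those smaller classes.
- The hard losses in Theorem 2 share a nondifferentiable term, even when their differences are smooth.

## A THEORY

### A.1 PROOF OF LEMMA 1

*Proof.* Write the conflicts as $\{(\mathbf x_j,u_j^+,t_j^+),(\mathbf x_j,u_j^-,t_j^-)\}$ for $j=1,\dots,n$, with $u_j^+>u_j^-$. Put $t_j=\min\{t_j^+,t_j^-\}$ and $g_j=t_j+\tau>\varepsilon$. Since the two intervals are disjoint,
$$u_j^+-u_j^->2\rho(t_j-4\tau). \tag{1}$$

Choose from every conflict a record with the smaller gap. This choice is admissible. By (A1), there are $\gamma_i\in\Gamma$ and zeros $\mathbf w_i$ of $\gamma_i$ with $\|\mathbf w_i-\mathbf x_i\|\le r$, such that for $j\ne i$,
$$\gamma_i(\mathbf w_j)\le\gamma_i(\mathbf x_j)+Br\le t_j+\tau=g_j.$$
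This proves (D1).

For each $\sigma\in\{\pm1\}^n$, condition (A2) and Lipschitz continuity give $h_\sigma\in\mathcal H$ with $|h_\sigma(\mathbf w_j)-u_j^{\sigma_j}|\le2\tau$ for all $j$. By symmetry and convexity,
$$\tilde h_\sigma\stackrel{\text{def}}{=}\frac{1+\theta}{2}(h_\sigma-h_{-\sigma})\in(1+\theta)\mathcal H.$$
Using $\rho\ge1$, $\theta\le1$ and $\theta t_j\ge16\tau$, we get
$$\sigma_j\tilde h_\sigma(\mathbf w_j)\stackrel{(1)}{\ge}(1+\theta)\rho(t_j-6\tau)\ge\rho(t_j+16\tau-12\tau)\ge\rho g_j. \tag{2}$$

The convex hull of the $2^n$ vectors $(\tilde h_\sigma(\mathbf w_j))_j$ contains the box $\prod_j[-\rho g_j,\rho g_j]$. Otherwise, some point $z$ of the box is strictly separated from the hull by a vector $\nu$. Taking $\sigma_j=\mathrm{sign}(\nu_j)$ then gives the contradiction
$$\langle\nu,z\rangle>\sum_j\nu_j\tilde h_\sigma(\mathbf w_j)\stackrel{(2)}{\ge}\sum_j|\nu_j|\rho g_j\ge\langle\nu,z\rangle.$$
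Hence (D2) holds for the convex set $(1+\theta)\mathcal H$, and $n\le N$. □

### A.2 PROOF OF LEMMA 2

*Proof.* Let $\{e,e'\}$ be a conflict at $\mathbf x$. Let $\mathcal U$ and $\mathcal U'$ be the families of collections shattered given $T\cup\{e\}$ and $T\cup\{e'\}$, respectively.

Every member of $\mathcal U\cup\mathcal U'$ is shattered given $T$. It contains no conflict at $\mathbf x$, because an admissible set has at most one record there. Adding $\{e,e'\}$ to a member of $\mathcal U\cap\mathcal U'$ gives a further collection shattered given $T$. Therefore
$$\mathrm{sh}(T\cup\{e\})+\mathrm{sh}(T\cup\{e'\})=|\mathcal U\cup\mathcal U'|+|\mathcal U\cap\mathcal U'|\le\mathrm{sh}(T).$$

In particular, $e$ and $e'$ cannot both be heavy. The intervals of the heavy records at $\mathbf x$ thus intersect pairwise, so each contains their largest left endpoint $P_T(\mathbf x)$.

Consequently, every record added by $\mathrm{Fit}$ is not heavy, and each addition at least halves $\mathrm{sh}(T)$. Since $T\subseteq E$ stays admissible, $\mathrm{sh}(T)\ge1$ throughout. By Lemma 1,
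$$\mathrm{sh}(\emptyset)\le\big(1+Q(Q-1)/2\big)^N\le Q^{2N}.$$
So the procedure stops after at most $\ell$ additions, and its stopping rule gives the remaining claim. □

### A.3 PROOF OF LEMMA 3

*Proof.* Since the level is correct,
$$f-f_*\le g\le f-f_*+3\tau\le10B.$$
Let $\mathbf w_*$ be a minimizer and let $\mathbf x_*\in X$ be within distance $r$ of it. The function $\gamma$ of Assumption 2 vanishes at $\mathbf w_*$ and is at most $g$ on $X$. Hence $\mathbf x_*$ survives every set, and the trial is never abandoned.

We first bound the total weight from below. As $\sum_mc_m=0$,
$$\frac1M\sum_m\big(\hat f_m(\mathbf x_*)-c_m(\mathbf x_*)\big)=\hat f(\mathbf x_*)\le f_*+4Br+\tau\le\lambda+3\tau.$$
So some client flags $\mathbf x_*$ in every completed iteration.

Define $\mathcal L_k\stackrel{\text{def}}{=}\sum_{m,\mathbf x}\pi_m(\mathbf x)$ after $k$ iterations, with $\mathcal L_k=0$ once the trial has succeeded. If the trial fails, some client has doubled the weight of $\mathbf x_*$ at least $K/M$ times, and
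$$\mathcal L_K\ge2^{K/M}. \tag{3}$$

Next, we show that no client flags $\mathbf y_i$ when $i$ is good. Each set passed to $\mathrm{Fit}$ is admissible: (A1) follows from goodness, and (A2) holds with $h=f_m-f_{m'}$. By Lemma 2, each pairwise difference is predicted at $\mathbf y_i$ with error at most $\rho(g(\mathbf y_i)-4\tau)$. Since $\hat f_m-\hat f=\frac1M\sum_{m'\ne m}(\hat f_m-\hat f_{m'})$,
$$|\hat f_m(\mathbf y_i)-\hat f(\mathbf y_i)-c_m(\mathbf y_i)|\le\frac{M-1}{M}\rho\,(g(\mathbf y_i)-4\tau)=g(\mathbf y_i)-4\tau.$$
Together with $g<\hat f-\lambda+\tau$, this gives
$$\hat f_m(\mathbf y_i)-c_m(\mathbf y_i)>\lambda+3\tau. \tag{4}$$

Now condition on the first $k$ iterations, assuming that the trial is still running. Let $\mathsf P$ be the current sampling distribution on pairs $(m,\mathbf x)$, and let $\hat{\mathsf P}$ be the empirical distribution of the new sample.

Let $\beta$ be the $\mathsf P$-mass of the pairs whose point does not survive the sample. Let $\hat\beta$ be the fraction of indices that are not good. By independence, $\mathbb E[\hat\beta]$ is the expected mass eliminated by $b-1$ sample points. A larger sample eliminates at least as much, so
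$$\mathbb E[\hat\beta]\le\mathbb E[\beta]. \tag{5}$$

The set $\Phi$ of flagged pairs is determined by the sets $T_{mm'}$. By Lemma 2, it belongs to a family of at most $\mathcal N$ sets that does not depend on the sample. Let $\xi$ be the maximum of $|\mathsf P-\hat{\mathsf P}|$ over this family. Hoeffding's maximal inequality gives
$$\mathbb E[\xi]\le\sqrt{\frac{\ln(2\mathcal N)}{2b}}\le\frac1{4M}. \tag{6}$$

If the trial does not succeed in this iteration, then
$$\frac{\mathcal L_{k+1}}{\mathcal L_k}\le1-\beta+\mathsf P(\Phi)\le1-\beta+\hat{\mathsf P}(\Phi)+\xi\stackrel{(4)}{\le}1-\beta+\hat\beta+\xi.$$
The last expression is nonnegative, so it also bounds the ratio when the trial succeeds. Taking expectations, applying (5) and (6), and iterating, we obtain
$$\mathbb E[\mathcal L_K]\le M|X|\Big(1+\frac1{4M}\Big)^K\le M|X|e^{K/(4M)}.$$
The claim follows from (3), Markov's inequality and $\ln2-\frac14>\frac13$. □

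### A.4 PROOF OF THEOREM 1

*Proof.* Let $\alpha$ run through the numbers $2^j\varepsilon$, from the smallest one that is at least $4B$ down to $\varepsilon$. This gives $R=O(\Lambda)$ stages.

Before each stage the server holds $\lambda_0$ with $f_*\in[\lambda_0,\lambda_0+2\alpha]$. Initially $\lambda_0=-4B$. It runs trials in parallel at the levels $\lambda_0+i\tau$, for integers $0\le i\le32/\theta$, with
$$K=\lceil3M\ln(3RM|X|)\rceil.$$
One of these levels is correct. By Lemma 3, its trial succeeds with probability at least $1-1/(3R)$.

On that event, the smallest successful level $\lambda$ is at most $f_*$, and the point $\mathbf y$ returned at that level satisfies
$$f_*\le f(\mathbf y)\le\lambda+g(\mathbf y)\le\lambda+\alpha\le f_*+\alpha.$$
The server announces this level as the next $\lambda_0$, which preserves the invariant. If no trial succeeds, it stops. By a union bound, the last stage returns an $\varepsilon$-minimizer with probability at least $2/3$.

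It remains to count bits. We have
$$\log Q=O(d\Lambda),\qquad K=O(Md\Lambda),\qquad b=O\big(M^4d^2\Lambda^2(N+1)\big).$$
In one iteration, the sampling requests, points, values and gaps take $O(bMd\Lambda)$ bits. Broadcasting the sets $T_{mm'}$ takes $O(M^3\ell\log Q)=O(Mb)$ bits. The total weights are integers at most $|X|2^K$, so they take $O(M^2d\Lambda)$ bits.

A trial therefore costs $O(KbMd\Lambda)=O(M^6d^4\Lambda^4(N+1))$ bits, whether or not its level is correct or Assumption 2 holds. There are $O(\Lambda/\theta)$ trials and $O(RK)$ rounds. □

### A.5 PROOF OF THEOREM 2

*Proof.* We use the following result of Gronemeier (2009) and Jayram (2009). Suppose $M$ players hold sets $A_m\subseteq\{1,\dots,n\}$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise pairwise disjoint. Distinguishing the cases with error at most $1/3$ takes $\Omega(n/M)$ bits, even with shared randomness and with every message visible to everyone.

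Take points and gaps as in Definition 1, with $n=N_\varepsilon(\Gamma,\mathcal H)\ge1$, and define
$$F(\mathbf w)\stackrel{\text{def}}{=}\min_j\Big\{\frac{\rho g_j}{2}+\frac{3B}{2}\|\mathbf w-\mathbf w_j\|\Big\}.$$
Condition (D2) with all signs positive gives $\rho|g_i-g_j|\le B\|\mathbf w_i-\mathbf w_j\|$. Hence $F(\mathbf w_j)=\rho g_j/2$.

Using (D2), player $m$ picks $h_m\in\mathcal H$ with $h_m(\mathbf w_j)=-\rho g_j$ for $j\in A_m$ and $h_m(\mathbf w_j)=\rho g_j$ otherwise. It sets
$$f_m=F+\tfrac12h_m.$$
This function is $4B$-regular, and $f_m-f_{m'}=\frac12(h_m-h_{m'})\in\mathcal H$. Its value at $\mathbf w_j$ is zero if $j\in A_m$ and $\rho g_j$ otherwise.

Suppose the sets have a common element $i$. Then $f(\mathbf w_i)=0$. Every $j\ne i$ lies in at most one set, so
$$f(\mathbf w_j)\ge\frac{M-1}{M}\rho g_j=g_j.$$
For $\mathbf w\in\mathcal W$, let $j=j(\mathbf w)$ be the first index attaining the minimum in $F(\mathbf w)$. Let $\gamma$ be given by (D1) for the index $i$. Since $f-F$ is $B/2$-Lipschitz,
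$$f(\mathbf w)\ge f(\mathbf w_j)+B\|\mathbf w-\mathbf w_j\|\ge\gamma(\mathbf w_j)+B\|\mathbf w-\mathbf w_j\|\ge\gamma(\mathbf w).$$
Thus $f_*=0$ and Assumption 2 holds. The first inequality also shows that $f(\mathbf w)\le\varepsilon$ forces $j(\mathbf w)=i$.

The players simulate an optimal protocol in public, including its server. They answer "disjoint" if it would exceed $C_\varepsilon(\Gamma,\mathcal H)$ bits or gives no output. Otherwise each announces whether its set contains $j(\hat{\mathbf w})$, and they answer "intersecting" exactly when all do.

This answer is always right for disjoint sets, and right with probability at least $2/3$ in the other case. It uses at most $C_\varepsilon(\Gamma,\mathcal H)+M$ bits. □

### A.6 PROOF OF LEMMA 4

*Proof.* For (i), assign each $\mathbf w_j$ to a suitable center $\mathbf z_j$. If $n>J(d+1)+q$, there is a nonzero $\nu\in\mathbb R^n$ with two properties:

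- $\sum_j\nu_jv(\mathbf w_j)=0$ for every $v$ in the $q$-dimensional space.
- $\sum\nu_j=0$ and $\sum\nu_j\mathbf w_j=0$ over the points assigned to each center.

Apply (D2) with $\sigma_j=\mathrm{sign}(\nu_j)$, and let $\psi$ be the smooth part of the resulting function. Then
$$\begin{aligned}\sum_j|\nu_j|\rho g_j&=\sum_j\nu_j\big(\psi(\mathbf w_j)-\psi(\mathbf z_j)-\langle\nabla\psi(\mathbf z_j),\mathbf w_j-\mathbf z_j\rangle\big)\\&\le\sum_j|\nu_j|\frac\delta2\|\mathbf w_j-\mathbf z_j\|^2<\sum_j|\nu_j|\rho g_j,\end{aligned}$$
a contradiction.

For (ii), put $r_j=\sqrt{\rho g_j/\delta}\le1$ and define
$$\psi_j(t)=\begin{cases}\delta r_j^2-\frac\delta2t^2,&0\le t\le r_j,\\ \frac\delta2(2r_j-t)^2,&r_j\le t\le2r_j,\\0,&t\ge2r_j.\end{cases}$$
We have $|\psi_j''(t)|\le\delta$ almost everywhere and $|\psi_j'(t)|\le\delta t$. The bumps $\psi_j(\|\mathbf w-\mathbf w_j\|)$ are continuously differentiable and are nonzero only on disjoint balls.

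Hence $h(\mathbf w)=\sum_j\sigma_j\psi_j(\|\mathbf w-\mathbf w_j\|)$ has a $\delta$-Lipschitz gradient. Its value and gradient norm are at most $\delta\le B$, and $h(\mathbf w_j)=\sigma_j\rho g_j$. □

### A.7 PROOF OF COROLLARY 1

*Proof.* Take points and gaps satisfying Definition 1 for $(1+\theta)\mathcal H$. By (D1) for $i=1$, there is a set $Z$ of at most $J$ points with $\frac\mu2\mathrm{dist}(\mathbf w_j,Z)^2\le g_j$ for all $j$. Since $(1+\theta)\delta<\rho\mu$, Lemma 4(i) applies with smoothness $(1+\theta)\delta$ and gives $n\le J(d+1)+q$. The upper bound follows from Theorem 1.

For the lower bound, take any $J$ distinct points with gaps $2\varepsilon$. Choosing $Z$ to be these points gives (D1). Lemma 4(ii) gives (D2) for small $\varepsilon$, and Theorem 2 applies. □

### A.8 PROOF OF COROLLARY 2

*Proof.* Set $\theta=1$ and take points and gaps satisfying Definition 1 for $2\mathcal H_\delta$. All gaps are at most $2B$. By (D1), there is one subspace $Z$ with $\mathrm{dist}(\mathbf w_j,Z)\le(g_j/\mu)^{1/p}$ for all $j$.

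For $t\le2B$, the points with $g_j\in(t,2t]$ can therefore be covered by
$$O\big(t^{-s/2}\,t^{(d-s)(1/p-1/2)}\big)=O(t^{-\kappa})$$
balls of radius $\sqrt{t/\delta}$. By Lemma 4(i) with smoothness $2\delta$, there are $O(t^{-\kappa})$ such points. Summing over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $n=O(\varepsilon^{-\kappa})$, and Theorem 1 yields the upper bound.

For the lower bound, let $Z_0$ be the span of the first $s$ coordinate vectors. Take the points of the lattice $4\sqrt{2\rho\varepsilon/\delta}\;\mathbb Z^d$ that lie in $\mathcal W$ within distance $\frac12(2\varepsilon/\mu)^{1/p}$ of $Z_0$. There are $\Omega(\varepsilon^{-\kappa})$ of them. Give each the gap $2\varepsilon$. The subspaces $\mathbf w_i+Z_0$ verify (D1), and Lemma 4(ii) verifies (D2) for small $\varepsilon$. Theorem 2 completes the proof. □

### A.9 PROOF OF COROLLARY 3

*Proof.* Set $\theta=1/d$ and $V=\Delta_da^d/(v_dr_0^d)$. Condition (D1) holds automatically.

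Put $r_1=(1+\theta)r_0$. Averaging over translates of an optimal packing shows that $\mathcal W$ contains at least $\Delta_da^d/(v_dr_1^d)\ge V/e$ points at pairwise distances at least $2r_1$. The functions
$$\sum_j\sigma_j\zeta\max\{r_1-\|\mathbf w-\mathbf w_j\|,0\}$$
belong to $\mathcal H$ and verify (D2) with gaps $(1+\theta)\varepsilon$. Hence $N_\varepsilon(\Gamma,\mathcal H)\ge\max\{1,V/e\}$.

Conversely, (D2) for $(1+\theta)\mathcal H$ forces pairwise distances greater than $2r_2$, where $r_2=r_0/(1+\theta)$. The balls of radius $r_2$ around the points are disjoint and lie in a cube of side $a(1+2/d)$. Tiling space with this cube gives
$$n\,v_dr_2^d\le\Delta_da^d(1+2/d)^d,$$
so $n\le e^3V$. Now apply Theorems 1 and 2. □

### A.10 PROOF OF COROLLARY 4

*Proof.* Let $\Gamma_n$ consist of the $8B$-regular functions $\gamma$ with minimum zero and $D(\gamma)\le n$. Points and gaps satisfying Definition 1 for $(\Gamma_n,(1+\theta)\mathcal H)$ are counted by $D(\gamma)$ for any $\gamma$ supplied by (D1). Hence
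$$N_\varepsilon(\Gamma_n,(1+\theta)\mathcal H)\le n.$$

Run the protocol of Theorem 1 for $\Gamma_1,\Gamma_2,\Gamma_4,\dots$, with $8B$ in place of $B$, and output each result. By Section A.4, the run for $\Gamma_n$ costs $O(\Pi n)$ bits even when Assumption 2 fails.

As soon as $n\ge D(f)$, we have $f-f_*\in\Gamma_n$, so that run succeeds with probability at least $2/3$. The costs up to and including it sum to $O(\Pi\cdot(D(f)+1))$. □
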